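# A short proof of the second-order Kuhn-Tucker conditions in multiobjective programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a multiobjective program with twice continuously differentiable data and inequality constraints. Aghezzaf (1999) showed that, if the second-order generalized Guignard constraint qualification holds at an efficient solution for all critical directions, then each critical direction admits second-order Kuhn-Tucker multipliers that are positive for every objective. We prove this theorem, under the same hypotheses, with one Taylor expansion and one application of Farkas' lemma. Its primal form follows from the same expansion.

**Keywords:** Multiobjective programming, efficient solutions, second-order necessary conditions, Guignard constraint qualification, Farkas' lemma

## 1. Introduction

This paper gives a short proof of the main theorem of Aghezzaf (1999). That theorem provides second-order multipliers, positive for all objectives, at an efficient solution satisfying a constraint qualification of Guignard type. It combines the second-order approach of Kawasaki (1988) with the first-order multiobjective theory of Maeda (1994).

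The original proof first obtains a primal condition by approximating with convex combinations of second-order tangent vectors. It then applies Slater's theorem of the alternative, which leaves two cases. The unwanted case is removed by Tucker's theorem of the alternative, a perturbation of the critical direction, and the first-order necessary conditions. Huy, Kim and Tuyen (2016, Theorem 4.3) use the same Slater-Tucker-perturbation argument for properly efficient solutions of $C^{1,1}$ problems under a condition of Abadie type.

Our proof rests on two observations. First, multiplying the Hessian terms by $t\geqq 0$ amounts to replacing the critical direction $y$ by the critical direction $\sqrt t\,y$. The constraint qualification therefore controls the whole homogenized system, including its face $t=0$, and no cases arise. Second, if all active constraints are kept in this system, no perturbation is needed: complementarity with respect to $y$ follows from stationarity. Farkas' lemma, applied to the sum of the objectives, then gives the multipliers.

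Several ingredients are known. The homogenizing variable already appears in Aghezzaf (1999). The closest argument known to us is that of Ivanov (2014, Lemma 1 and Theorem 2), who also keeps all active constraints and uses linear programming duality. He treats $t>0$ and $t=0$ separately, under two constraint qualifications, and obtains a nonzero nonnegative objective multiplier at a weakly efficient solution. Chen et al. (2024) build the homogenization into the regularity condition itself, for properly efficient solutions. Summing the objectives to obtain positive weights is a classical device in the linear case; see Isermann (1974). Reducing efficiency to scalar problems with bounds on the other objectives is also classical; see Chankong and Haimes (1983). Our contribution is the shorter proof, not the theorem or these devices.

Section 2 fixes the notation and states Farkas' lemma. Section 3 contains the complete proofs of the primal and dual conditions. Section 4 identifies the directions for which the constraint qualification is used.

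## 2. Preliminaries

Let $f:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and put $I=\{1,\dots,l\}$. The problem is

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad x\in A=\{x\in\mathbb R^n \mid g_j(x)\leqq 0,\ j=1,\dots,m\}.$$

**DEFINITION 2.1** *A point $\bar x\in A$ is efficient for (P) if no $x\in A$ satisfies $f_i(x)\leqq f_i(\bar x)$ for all $i\in I$ with at least one strict inequality.*

Fix $\bar x\in A$, and set

$$E=\{j\mid g_j(\bar x)=0\},\qquad E(y)=\{j\in E\mid \nabla g_j(\bar x)y=0\},$$

$$Q^i=\{x\in A\mid f_k(x)\leqq f_k(\bar x)\ \text{for all } k\neq i\},\qquad i\in I.$$

In particular, $Q^1=A$ when $l=1$.

**DEFINITION 2.2** *A direction $y\in\mathbb R^n$ is critical if $\nabla f_i(\bar x)y=0$ for all $i\in I$ and $\nabla g_j(\bar x)y\leqq 0$ for all $j\in E$.*

Every nonnegative multiple of a critical direction is critical, and so is $0$.

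For a real-valued $C^2$ function $h$, write

$$D_h(y,z)=\nabla h(\bar x)z+\nabla^2h(\bar x)(y,y),$$

and put

$$F_i(y,z)=\big(\nabla f_i(\bar x)y,\ D_{f_i}(y,z)\big),\qquad G_j(y,z)=\big(\nabla g_j(\bar x)y,\ D_{g_j}(y,z)\big).$$

Pairs are compared lexicographically. Thus $(a,b)\leqq_{lex}0$ means that $a<0$, or that $a=0$ and $b\leqq0$. The relation $(a,b)<_{lex}0$ requires in addition that $(a,b)\neq(0,0)$.

We use only one external result; see Mangasarian (1969, Chapter 2).

**LEMMA 2.1 (Farkas)** *Let $a,b_1,\dots,b_p$ be linear forms on $\mathbb R^N$. Suppose that $a(w)\geqq0$ whenever $b_k(w)\leqq0$ for all $k$. Then $a+\sum_k\nu_kb_k=0$ for some $\nu_1,\dots,\nu_p\geqq0$.*

## 3. Second-order necessary conditions

We recall the two approximating sets and the constraint qualification of Aghezzaf (1999).

**DEFINITION 3.1** *For $S\subseteq\mathbb R^n$ and $y\in\mathbb R^n$, the second-order tangent set $T_2(S,\bar x)(y)$ consists of all $z\in\mathbb R^n$ for which there are $x^k\in S$ and $t_k\to0^+$ with*

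$$x^k=\bar x+t_ky+\tfrac12t_k^2z+o(t_k^2).\tag{1}$$

*The second-order linearizing set is*

$$K_2(y)=\{z\in\mathbb R^n\mid F_i(y,z)\leqq_{lex}0\ \ (i\in I),\quad G_j(y,z)\leqq_{lex}0\ \ (j\in E)\}.$$

**DEFINITION 3.2** *The second-order generalized Guignard constraint qualification (GGCQ) holds at $\bar x$ for the direction $y$ if*

$$K_2(y)\subseteq\bigcap_{i\in I}\overline{co}\,[T_2(Q^i,\bar x)(y)],\tag{2}$$

*where $\overline{co}$ denotes the closed convex hull.*

The following lemma contains all the analysis that we need.

**LEMMA 3.1** *Let $\bar x$ be efficient for (P), and let $y$ be a critical direction for which (2) holds. Then $D_{f_i}(y,z)\geqq0$ for all $i\in I$ and all $z\in K_2(y)$.*

**Proof.** Fix $i$. By efficiency, $f_i(x)\geqq f_i(\bar x)$ for every $x\in Q^i$. Let $z\in T_2(Q^i,\bar x)(y)$, with $x^k\in Q^i$ as in (1). Since $\nabla f_i(\bar x)y=0$, Taylor's formula gives

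$$0\leqq f_i(x^k)-f_i(\bar x)=\tfrac12t_k^2\,D_{f_i}(y,z)+o(t_k^2),$$

so $D_{f_i}(y,z)\geqq0$. The set $\{z\mid D_{f_i}(y,z)\geqq0\}$ is closed and convex. It therefore contains $\overline{co}\,[T_2(Q^i,\bar x)(y)]$, and by (2) it contains $K_2(y)$. ■

The primal form of the conditions is an immediate consequence.

**THEOREM 3.1** *Let $\bar x$ be efficient for (P), and suppose that the second-order (GGCQ) holds at $\bar x$ for every critical direction. Then no pair $(y,z)$ satisfies*

$$\begin{array}{ll}F_i(y,z)\leqq_{lex}0&\text{for all } i\in I,\\ F_i(y,z)<_{lex}0&\text{for at least one } i\in I,\\ G_j(y,z)\leqq_{lex}0&\text{for all } j\in E.\end{array}\tag{3}$$

**Proof.** Let $(y,z)$ satisfy the first and third lines of (3), that is, let $z\in K_2(y)$. The first components show that $y\in K_2(0)$. Lemma 3.1 for the direction $0$ gives $\nabla f_i(\bar x)y\geqq0$ for all $i$, so $y$ is critical. Lemma 3.1 for the direction $y$ now gives $D_{f_i}(y,z)\geqq0$ for all $i$. Hence the second line of (3) fails. ■

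In system (8) of Aghezzaf (1999), the signs $\leqq_{lex}$ and $<_{lex}$ of the first two lines are printed in the opposite order. Theorem 3.1 is the version treated in the proof given there, and it implies the printed version.

We come to the main theorem, which is Theorem 3.2 of Aghezzaf (1999). Its proof does not use Theorem 3.1.

**THEOREM 3.2** *Let $\bar x$ be efficient for (P), and suppose that the second-order (GGCQ) holds at $\bar x$ for every critical direction. Then, for each critical direction $y$, there are $\lambda\in\mathbb R^l$ and $\mu\in\mathbb R^m$ such that*

$$\sum_{i=1}^l\lambda_i\nabla f_i(\bar x)+\sum_{j=1}^m\mu_j\nabla g_j(\bar x)=0,\tag{4}$$

$$\Big(\sum_{i=1}^l\lambda_i\nabla^2f_i(\bar x)+\sum_{j=1}^m\mu_j\nabla^2g_j(\bar x)\Big)(y,y)\geqq0,\tag{5}$$

$$\lambda_i>0\ \text{ for all } i,\qquad \mu_j\geqq0\ \text{ for all } j,\qquad \mu_j=0\ \text{ for } j\notin E(y).\tag{6}$$

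**Proof.** Fix a critical direction $y$. For $h=f_i$ or $h=g_j$, define a linear form on $\mathbb R^n\times\mathbb R$ by

$$L_h(z,t)=\nabla h(\bar x)z+t\,\nabla^2h(\bar x)(y,y).$$

Suppose that

$$L_{f_i}(z,t)\leqq0\ \ (i\in I),\qquad L_{g_j}(z,t)\leqq0\ \ (j\in E),\qquad -t\leqq0.$$

Then $u=\sqrt t\,y$ is critical and $L_h(z,t)=D_h(u,z)$. Both components of each $F_i(u,z)$, and of each $G_j(u,z)$ with $j\in E$, are thus nonpositive, so $z\in K_2(u)$. Lemma 3.1 gives $\sum_{i\in I}L_{f_i}(z,t)\geqq0$.

By Farkas' lemma, there are $\nu_i,\mu_j,\sigma\geqq0$ such that

$$\sum_{i\in I}(1+\nu_i)L_{f_i}(z,t)+\sum_{j\in E}\mu_jL_{g_j}(z,t)=\sigma t\qquad\text{for all }(z,t).$$

Put $\lambda_i=1+\nu_i>0$, and $\mu_j=0$ for $j\notin E$. Comparing the coefficients of $z$ gives (4), and comparing those of $t$ gives (5). Finally, (4) applied to $y$ reads $\sum_{j\in E}\mu_j\nabla g_j(\bar x)y=0$. All terms of this sum are nonpositive, so each vanishes, and (6) follows. ■

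**REMARK 3.1** The use of Farkas' lemma matches the content of the theorem, because Theorem 3.2 contains that lemma as a special case. Take $l=1$, $f=a$, $g_k=b_k$ and $\bar x=0$. The hypothesis of Lemma 2.1 says that $\bar x$ is efficient. If $y$ is critical and $z\in K_2(y)$, then $ty+\frac12t^2z\in A$ for all small $t>0$, so (2) holds. Dividing (4) by $\lambda_1$ gives the conclusion of Lemma 2.1.

## 4. The role of the second-order generalized Guignard CQ

For a given $y$, the proof of Theorem 3.2 uses (2) only along the ray through $y$. This reduces to two directions.

**THEOREM 4.1** *Let $\bar x$ be efficient for (P), and let $y$ be critical. If the second-order (GGCQ) holds at $\bar x$ for the directions $0$ and $y$, then there are multipliers satisfying (4)-(6).*

**Proof.** Let $s>0$. Replacing $t_k$ by $st_k$ in (1) shows that $T_2(Q^i,\bar x)(sy)=s^2\,T_2(Q^i,\bar x)(y)$. Since $D_h(sy,s^2z)=s^2D_h(y,z)$, we also have $K_2(sy)=s^2K_2(y)$. Hence (2) holds for $\sqrt t\,y$ for every $t\geqq0$, and the proof of Theorem 3.2 applies unchanged. ■

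Neither of the two directions can be omitted. In both examples below, $n=2$, $l=m=1$ and $\bar x=0$.

**EXAMPLE 4.1** Let $f(x)=x_1$ and $g(x)=x_1^2+x_2^2$. Then $A=\{0\}$, so $\bar x$ is efficient. The direction $y=(0,1)^T$ is critical, and (2) holds for $y$ because $K_2(y)$ is empty. However, $\nabla g(0)=0$ and $\nabla f(0)\neq0$, so (4) has no solution with $\lambda_1>0$.

**EXAMPLE 4.2** Let $f(x)=-x_1x_2$ and $g(x)=x_1^2x_2^2$. Then $A$ is the union of the coordinate axes and $f=0$ on $A$, so $\bar x$ is efficient. We have $T_2(A,\bar x)(0)=A$, whose convex hull is $\mathbb R^2$, so (2) holds for the direction $0$. For the critical direction $y=(1,1)^T$, the left side of (5) equals $-2\lambda_1$, which is negative whenever $\lambda_1>0$.
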